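# THE LENGTH OF THE SHORTEST LEMKE PATH

Claude

*Autonomous unpublished manuscript*

When $M$ is non-negative definite of order $n$, a feasible non-degenerate system $Mz-w=q$; $z\ge 0$; $w\ge 0$ has $n$ almost complementary paths leading to its one equilibrium point. None has more than $2^{n-1}$ edges. It is shown, for $n\ge 16$, that all $n$ of them can have at least $2^n\log_2 n/(64n)$ edges, with $M$ symmetric, positive definite, and positive in every entry.

The same construction gives, for $m\ge16$, a non-degenerate $m$ by $m$ zero-sum game on which the Lemke–Howson algorithm takes at least $2^m\log_2 m/(64m)$ steps, whichever label is dropped.

## A. Introduction

Lemke [7] finds a solution of $Mz-w=q$; $z\ge0$; $w\ge0$; $z^Tw=0$ by fixing an index $j$ and following those edges of the feasible set $Z$ on which only the product $z_jw_j$ may be positive. These edges form a set $Z_j$. His last theorem rests on the fact that, for non-negative definite $M$, the sets $Z_1,\dots,Z_n$ supply $n$ different paths between the unique solution and rays of $Z$. All lead to the same answer, so one may use the shortest, or follow them all in parallel. The question treated here is how much this freedom is worth: *how long can the shortest of the $n$ paths be?*

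No set $Z_j$ has more than $2^{n-1}$ edges, whatever the matrix. For $n\ge16$ we construct a symmetric positive definite $M$ for which every $Z_j$ has at least

$$\Lambda(n)=\frac{2^n\log_2 n}{64\,n} \tag{1}$$

edges (Theorem 2). Thus the worst-case length of the shortest path has growth rate exactly 2, and this rate is attained by strictly convex quadratic programs. The construction also applies to linear programs (Theorem 3) and zero-sum games. In the other direction, for positive definite $M$ the average of the $n$ lengths is at most $(1+o(1))2^{n-2}$ (Theorem 4). A gap of order $n/\log n$ remains.

The indices are divided into short blocks, and a large penalty holds a weighted sum of the variables in each block nearly constant. On $Z_j$ the variable $z_j$ displaces the others in its block and then exceeds the prescribed sum. The excess acts as a parameter, the same for every $j$, which drives the remaining blocks through all their non-empty supports.

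Single paths of exponential length were found by Murty [10], [11] and, for symmetric positive definite matrices, by Fathi [5]. With no definiteness condition, Morris [9] gave examples in which all $n$ paths are long, the shortest being of order $(1+\sqrt2)^{n/4}\approx1.25^n$. Savani and von Stengel [12] gave $m$ by $m$ bimatrix games whose shortest Lemke–Howson path has order about $1.43^m$. To our knowledge these are the best earlier bounds for the shortest path. The base 2 obtained here improves both, and does so within the convex and the zero-sum classes.

## B. Construction of Long Paths

Let $M$ be square of order $n$, and let $e$ be the column of ones. We write $A>0$ when every entry of $A$ is positive. Definiteness refers to the form $z^TMz$ and does not imply symmetry. Put $w=Mz-q$ and

$$Z=\{z: z\ge0,\ w\ge0\};\qquad Z_j=\{z\in Z: z_iw_i=0\text{ for all } i\ne j\}. \tag{2}$$

An *equilibrium point* is a point of $Z$ with $z^Tw=0$. The set $Z$ is *non-degenerate* if, at every $z$, the gradients of those $z_i$ and $w_i$ which vanish are linearly independent. For fixed $M$, this holds for all $q$ outside a finite union of hyperplanes. A *ray* is an unbounded edge.

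We use the following results of [7], Theorems 1, 3 and 4. If $Z$ is non-degenerate, $Z_j$ is a disjoint union of paths of edges, possibly closed, whose end-points are exactly the equilibrium points. If also $Z$ is non-empty and $M$ is non-negative definite, there is exactly one equilibrium point. The path which starts there must then end in a ray.

*Def. 1.* A set $S$ of indices, with $j\notin S$, *occurs on* $Z_j$ if at some point of $Z$ the column $z$ is positive exactly on $S\cup\{j\}$, and $w$ is zero exactly on $S$. The number of such sets is denoted by $L_j$.

Let $Z$ be non-degenerate. Exactly $n-1$ variables vanish inside an edge, and on $Z_j$ these must be one from each pair $z_i,w_i$ with $i\ne j$. Hence $L_j$ is the number of edges of $Z_j$, and

$$L_j\le 2^{n-1}. \tag{3}$$

The sets belonging to two consecutive edges differ in exactly one index.

The first lemma excludes closed paths. It allows us to count edges without determining their order.

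*Lemma 1.* Let $Z$ be non-empty and non-degenerate, and $M$ non-negative definite. Then each $Z_j$ is a single path from the equilibrium point to a ray.

*Proof.* For $z,z'$ in $Z_j$,

$$0\le(z-z')^T(w-w')=(z_j-z'_j)(w_j-w'_j)-\sum_{i\ne j}(z_iw'_i+z'_iw_i). \tag{4}$$

Put $f(z)=z_j+w_j$. If $f(z)=f(z')$, the product on the right is non-positive. Every term of the sum then vanishes, and the segment from $z$ to $z'$ lies in $Z_j$.

If $z'$ is the equilibrium point and $f(z)<f(z')$, then (4) gives $z_j\le z'_j$ and $w_j\le w'_j$. This would make $z$ a second equilibrium point. So $f$ is least at the equilibrium point.

Let the path from the equilibrium point end in a ray with direction $u$, and put $v=Mu$. Then $u,v\ge0$. For $i\ne j$, if $u_i>0$ then $w_i=0$ on the ray, and if $v_i>0$ then $z_i=0$ on the ray. Suppose $u_j=v_j=0$. Then $u^TMu=u^Tv=0$, so $(M+M^T)u=0$, that is, $M^Tu+v=0$. This is a dependence among the gradients of variables which vanish on the ray, contrary to non-degeneracy. So $f$ is unbounded on the ray.

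The path therefore takes every value that $f$ takes on $Z_j$. By the first paragraph $Z_j$ is connected, which proves the lemma.

### The Block Construction

Divide $1,\dots,n$ into intervals, called *blocks*. For a column $c$ and a block $B$, let $c_B$ agree with $c$ on $B$ and be zero elsewhere. Let $r$ be the column with $r_i=4^{-i}$.

*Def. 2.* A matrix $U$ is of *Klee–Minty type* if it is upper triangular, with $U_{ii}\ge1$, and $0\le U_{il}\le3$ for $l>i$.

*Lemma 2.* Let $U$ be of Klee–Minty type and $c>0$. There are numbers $\sigma_B>0$, one for each block, with the following property. For every set $F$ of indices and all $s_B\in[\sigma_B,2\sigma_B]$, there are a column $x\ge0$ with support $F$ and numbers $\lambda_B$, continuous in the $s_B$, such that for each block $B$:

(i) $\lambda_Br-Ux$ is zero on $B\cap F$ and positive on $B\setminus F$;

(ii) $c_B^Tx=s_B$ if $B$ meets $F$.

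*Proof.* We treat the blocks from last to first, for all $F$ at once. On reaching $B$, let $\lambda'$ be the number assigned to the following block, or $\lambda'=1$ if there is none. Assume inductively that $0\le x_l\le\lambda'r_l$ for all $l$ beyond $B$.

Take a trial value $\lambda\ge\lambda'$ and go through $B$ in decreasing order. Put $x_i=0$ if $i\notin F$, and otherwise determine $x_i$ from $(Ux)_i=\lambda r_i$. At each step,

$$0\le\sum_{l>i}U_{il}x_l\le3\lambda\sum_{l>i}4^{-l}<\lambda r_i. \tag{5}$$

Hence $0<x_i\le\lambda r_i$ for $i\in B\cap F$. So (i) and the inductive assumption hold for every such $\lambda$.

If $B$ misses $F$, take $\lambda_B=\lambda'$. Otherwise, the components $x_i$ in $B$ are affine in $\lambda$. Their slopes depend only on $F$, and are non-negative because $x_i\ge0$ for all large $\lambda$. The slope is positive for the last index of $B\cap F$. Thus $c_B^Tx$ has positive slope.

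Choose $\sigma_B$ greater than the value of $c_B^Tx$ at $\lambda=\lambda'$, for all $F$ and all values of $s$ in the later blocks. This is possible by compactness. Then (ii) determines $\lambda_B>\lambda'$ continuously, completing the induction.

The next lemma replaces the equations (ii) by a penalty.

*Lemma 3.* Let $c>0$, and suppose $x^TWx>0$ for every $x\ne0$ such that $c_B^Tx=0$ for all $B$. For a column $h$ and numbers $\sigma_B$, put

$$M=W+K\sum_Bc_Bc_B^T;\qquad q=h+K\sum_B\sigma_Bc_B. \tag{6}$$

Let $\bar x\ge0$ be positive on a set $S$, and let each block $B$ satisfy one of the following:

(a) $B$ meets $S$, $c_B^T\bar x=\sigma_B$, and for some $\mu_B$ the column $W\bar x-h+\mu_Bc$ is zero on $B\cap S$ and positive on $B\setminus S$;

(b) $B$ misses $S$, and $c_B^T\bar x-\sigma_B$ is positive.

Then for all large $K$ there is an $x$, positive on $S$ and equal to $\bar x$ elsewhere, such that $Mx-q$ is zero on $S$ and positive elsewhere. If "positive" is replaced by "negative" in (a) and (b), the same holds with $Mx-q$ negative outside $S$.

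*Proof.* For $i\in B$,

$$(Mx-q)_i=(Wx-h)_i+K(c_B^Tx-\sigma_B)c_i. \tag{7}$$

Keep $x=\bar x$ outside $S$. Take as unknowns the $x_i$ with $i\in S$, and the $\mu_B$ for blocks meeting $S$. For these blocks consider the square linear system

$$(Wx-h)_i+\mu_Bc_i=0\quad(i\in B\cap S);\qquad c_B^Tx-\sigma_B=\varepsilon\mu_B. \tag{8}$$

At $\varepsilon=0$ it has the solution given in (a). It is also non-singular there. Indeed, a solution of the homogeneous system has $c_B^Tx=0$ for all $B$, and so $x^TWx=-\sum\mu_Bc_B^Tx=0$. Hence $x=0$, and then every $\mu_B=0$.

The solution for $\varepsilon=1/K$ therefore tends to the given one as $K\to\infty$. By (7) and (8), $Mx-q$ is zero on $S$, and the strict inequalities in (a) persist. In a block of kind (b), the last term of (7) tends to infinity with the stated sign, while the first stays bounded. This proves the lemma.

*Def. 3.* A set $S$ is *admissible for* $j$ if it misses the block containing $j$ and meets every other block.

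*Theorem 1.* Let $N$ be positive definite, $d>0$ and $D=\operatorname{diag}(d)$. Suppose that

$$U=3ee^T-D^{-1}N \tag{9}$$

is of Klee–Minty type. Put $c=Dr$, take the $\sigma_B$ from Lemma 2, and let $\sigma$ be their sum. Let $G$ be sufficiently large, then $g$ be any column, and then $K$ be sufficiently large. Define $M$ and $q$ by (6), with

$$W=N-G\,dc^T+cg^T;\qquad h=-G\sigma d. \tag{10}$$

Then $M$ is positive definite, $q>0$, and for every $j$ each set admissible for $j$ occurs on $Z_j$.

*Proof.* On the subspace where all $c_B^Tx$ vanish we have $c^Tx=0$, so $x^TWx=x^TNx$. Thus $W$ satisfies the hypothesis of Lemma 3. On the unit sphere, $x^TWx$ is positive near this subspace, and $\sum(c_B^Tx)^2$ is bounded away from zero elsewhere. So $M$ is positive definite for large $K$. Also $q>0$ for large $K$.

Let $S$ be admissible for $j$, and let $B_0$ be the block containing $j$. Apply Lemma 2 with $F=S\cup\{j\}$, taking $s_B=\sigma_B$ except that

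$$s_{B_0}=\sigma_{B_0}+\theta;\qquad 0\le\theta\le\sigma_{B_0}.$$

Call the resulting column $x(\theta)$. Since $F$ meets every block, $c^Tx(\theta)-\sigma=\theta$.

The continuous function $G\theta-3e^Tx(\theta)$ is negative at $\theta=0$. For large $G$ it is positive at $\theta=\sigma_{B_0}$. Take a root $\theta>0$, and put $\bar x=x(\theta)$. By (9) and (10),

$$W\bar x-h=N\bar x-3(e^T\bar x)d+(g^T\bar x)c=-DU\bar x+(g^T\bar x)c. \tag{11}$$

With $\mu_B=\lambda_B-g^T\bar x$ this becomes

$$W\bar x-h+\mu_Bc=D(\lambda_Br-U\bar x).$$

By Lemma 2, every block other than $B_0$ satisfies (a) of Lemma 3. The block $B_0$ satisfies (b), because $\theta>0$. Hence $S$ occurs on $Z_j$ for large $K$.

There are finitely many pairs $(j,S)$, so one $G$ and one $K$ serve for all of them. The choice of $G$ did not involve $g$, and the theorem follows.

### Positive Definite Data

*Theorem 2.* For any division of $1,\dots,n$ into blocks, there is a symmetric positive definite $M>0$ such that, with $q=e$, the set $Z$ is non-degenerate and each $Z_j$ is a single path with

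$$L_j\ge\prod_{B\not\ni j}\left(2^{|B|}-1\right). \tag{12}$$

For $n\ge16$ the blocks can be chosen so that $L_j\ge\Lambda(n)$ for every $j$.

*Proof.* Take

$$d_i=16^{-i};\qquad N_{ii}=2d_i;\qquad N_{il}=3d_{\max(i,l)}\quad(i\ne l). \tag{13}$$

The symmetric matrix $D^{-1/2}ND^{-1/2}$ has diagonal entries 2. Its other entries are $3\cdot4^{-|i-l|}$, and in each row these sum to less than 2. So $N$ is positive definite. The matrix (9) has entries 0 below the diagonal, 1 on it, and $3-3d_l/d_i$ above it. It is therefore of Klee–Minty type.

Apply Theorem 1 with $g=Hc-Gd$, where $H=4^{n+1}G$. Then $M$ is symmetric. Since $d_i=4^ic_i$,

$$M_{il}\ge c_ic_l\,(H-4^iG-4^lG)>0.$$

Every principal submatrix of $M$ is non-singular. So a set which occurs on $Z_j$ still occurs after a small change in $q$: keep $z_j$ fixed and solve again for the components in $S$. Make such a change so that $Z$ is non-degenerate and $q$ is still positive.

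Now let $Q=\operatorname{diag}(q)$, and replace $M,q,z,w$ by $Q^{-1}MQ^{-1},e,Qz,Q^{-1}w$. All the properties obtained are preserved. The right side of (12) is the number of sets admissible for $j$, and Lemma 1 shows that $Z_j$ is one path.

For the last assertion take logarithms to base 2, and let $t=\lceil\log(n/\log n)\rceil$. Use blocks of size $t$, with at most one smaller block. For $n\ge16$,

$$\frac{\log n}{2n}<2^{-t}\le\frac{\log n}{n};\qquad t\ge\tfrac12\log n.$$

Since $1-x\ge4^{-x}$ for $0\le x\le\frac12$, the right side of (12) is at least

$$2^{n-t}\cdot\tfrac12\,(1-2^{-t})^{n/t}\ \ge\ 2^{n-t-1}\,4^{-(\log n)/t}\ \ge\ 2^{n-t-5}\ \ge\ \Lambda(n). \tag{14}$$

This completes the proof.

When $M>0$ and $q=e$, the ray of $Z_j$ lies on the $j$th coordinate axis ([7], Corollary to Theorem 2). Each of the $n$ paths in Theorem 2 is thus a computation which can be started without knowledge of the solution.

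### Linear Programs and Zero-Sum Games

Let $A$ be square of order $m$. Consider minimizing $b^Tx$ subject to $Ax\ge a$, $x\ge0$, together with the dual program. The pair has the form (2), with $n=2m$ and

$$z=\begin{pmatrix}x\\y\end{pmatrix};\qquad w=\begin{pmatrix}b-A^Ty\\Ax-a\end{pmatrix}. \tag{15}$$

Its matrix is skew-symmetric, hence non-negative definite.

*Theorem 3.* For $m\ge16$ there is a matrix $A>0$ of order $m$ such that, with $a=b=e$, the system (15) is non-degenerate and each of its $2m$ sets $Z_j$ is a single path with at least $\Lambda(m)$ edges.

*Proof.* Divide $1,\dots,m$ into blocks as for (14). Let $N$ be lower triangular, with entries 2 on the diagonal and 3 below it. Then $N+N^T=I+3ee^T$, so $N$ is positive definite. Both $3ee^T-N$ and $N^T$ are of Klee–Minty type.

Apply Theorem 1 in order $m$, with $d=e$, $c=r$, and $g=Hr$, where $H=4^{m+1}G$. Call the resulting matrix and column $A$ and $a$. Then $A$ is positive definite, $a>0$, and $A_{il}\ge r_ir_l(H-4^iG)>0$. For each $j$ and each $S$ admissible for $j$, there is a column $x\ge0$ with support $S\cup\{j\}$ such that $Ax-a$ is zero on $S$ and positive elsewhere.

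For the dual, apply Lemma 2 to $N^T$ and $r$, and call the resulting numbers $\rho_B$. Put $b=K\sum\rho_Br_B$. Given any set $F$, let $\bar y$ and $\lambda_B$ be supplied by that lemma, with $s_B=\rho_B$. By (10),

$$W^T\bar y=N^T\bar y+\kappa r;\qquad\text{where}\quad\kappa=Hr^T\bar y-Ge^T\bar y. \tag{16}$$

We use the negative form of Lemma 3, with matrix $W^T$, $h=0$, numbers $\rho_B$, and set $F$. A block meeting $F$ satisfies (a), with $\mu_B=-\lambda_B-\kappa$. A block missing $F$ satisfies (b), since $r_B^T\bar y=0<\rho_B$. Hence, for large $K$ and every $F$, there is a column $y^F\ge0$ with support $F$ such that $b-A^Ty^F$ is zero on $F$ and positive elsewhere.

Now take $j$, $S$ and $x$ as above. At $(x,y^S)$ both members of the $j$th pair in (15) are positive, and every other pair has exactly one zero member. At $(x,y^{S\cup\{j\}})$ the same is true with $m+j$ in place of $j$. Different sets $S$ give different patterns of zeros. By (14), both $L_j$ and $L_{m+j}$ are at least $\Lambda(m)$.

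The principal submatrices of $A$ are non-singular, so these patterns survive a small change in $a$ and $b$ which makes the system non-degenerate. Dividing each $A_{il}$ by $a_ib_l$, and rescaling the variables, gives $a=b=e$. Lemma 1 completes the proof.

Consider the zero-sum game in which the row player pays $A_{il}$ to the column player. Let $\gamma$ exceed every entry of $A$, and put $C=\gamma ee^T-A$. The Lemke–Howson algorithm [8], in the form given in [13], works on the polytope

$$R=\{(x,y):x\ge0,\ Cx\le e;\ \ y\ge0,\ A^Ty\le e\}. \tag{17}$$

Its $2m$ complementary pairs, or *labels*, are $x_i,(e-A^Ty)_i$ and $y_i,(e-Cx)_i$. The algorithm drops one label and starts at the origin. It follows the path on which all other pairs have product zero until it reaches another complementary point.

*Corollary.* For $m\ge16$ there is a non-degenerate $m$ by $m$ zero-sum game on which the Lemke–Howson algorithm takes at least $\Lambda(m)$ steps for each of the $2m$ labels.

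*Proof.* Take $A$ from Theorem 3. The map $x'=x/(\gamma e^Tx-1)$ is its own inverse on the half-space $e^Tx>1/\gamma$, and

$$e-Cx'=\frac{Ax-e}{\gamma e^Tx-1}. \tag{18}$$

Thus $(x,y)\mapsto(x',y)$ carries $Z$ onto the part of $R$ where $e^Tx'>1/\gamma$, preserving the pattern of zeros.

On the rest of $R$ we have $Cx'<e$. So the game is non-degenerate, and the only complementary point in that part is the origin. Every Lemke–Howson path must therefore end at the image of the equilibrium point of $Z$. Since $Z_j$ is connected, the path for label $j$ contains the whole image of $Z_j$. It thus has at least $L_j$ edges, as asserted.

## C. Discussion

Lemma 2 is a block form of a familiar property of the Klee–Minty cube [6]. In (9) such a cube is written as a difference between a matrix of rank one and a definite matrix, up to row scaling. This device comes from von Stengel's rank-one games with $2^n-1$ equilibria [14], which were in turn suggested by Murty's example [11]. The block size in (14) is that of the "tribes" function of Ben-Or and Linial [1]. What is added here is the penalty (6), by which the excess in any block becomes the driving parameter, with no extra variables.

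Black [2] and Black and Xue [3] construct linear programs in which every parametric path from a given start is long. They allow a continuum of directions, where we have finitely many, but they add constraints to achieve this. In [3] the length is exponential in the square root of the number of constraints.

The map (18), applied to the matrix of Theorem 2, gives a labeled simple polytope of the kind studied in [9] and [13]. It has dimension $n$, at most $2n$ facets, and exactly two completely labeled vertices. Every Lemke path between them has at least $\Lambda(n)$ edges. By (3) this is best possible within a factor $32n/\log_2n$, even among indefinite matrices. No such optimality is claimed for Theorem 3 or its corollary.

With blocks of sizes $n-1$ and 1, Theorem 2 puts every non-empty set on $Z_n$, and the empty set occurs on its ray. So one path can attain the bound (3). For positive definite $M$, however, the average over the $n$ paths is at most about half of it.

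*Theorem 4.* Let $M$ be positive definite of order $n\ge3$, and let $Z$ be non-degenerate. Then

$$\frac1n\sum_jL_j\le\frac{n-1}{n-2}\,2^{n-2}. \tag{19}$$

*Proof.* A complementarity problem with a positive definite matrix has exactly one solution for every right side ([4], Chapter 3). In particular $Z$ is non-empty. Fix $i\ne j$. For each point $(s,t)$ of the plane there is then exactly one $z$ with $z_i=s$, $z_j=t$, and with $z_l,w_l\ge0$, $z_lw_l=0$ for all other $l$. We identify $(s,t)$ with this $z$. As in (4), the differences between two distinct points satisfy

$$\Delta s\,\Delta w_i+\Delta t\,\Delta w_j>0. \tag{20}$$

Regard $t$ as height. At a point of $Z_i$ one of $t,w_j$ is zero, so by (20) no point of $Z$ in the plane lies vertically below it. Hence $s$ is strictly monotone along the path $Z_i$.

For a set $S$ containing neither $i$ nor $j$, let $C_S$ be the part of the plane where $z_l>0$ for $l\in S$, and $w_l>0$ for $l\notin S\cup\{i,j\}$. These cells are disjoint and convex, and $z$ is affine on each. Four possible edges belong to $C_S$: those of $Z_i$ with sets $S$ and $S\cup\{j\}$, and those of $Z_j$ with sets $S$ and $S\cup\{i\}$. Call $S$ *crowded for* $(i,j)$ if the first two edges, and at least one of the last two, are present.

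Let $S$ be crowded, and take points $\alpha,\alpha'$ inside its two edges of $Z_i$, with $s(\alpha)<s(\alpha')$. We claim that no edge of $Z_i$ between them belongs to another crowded set $S'$.

Suppose otherwise. Take $\beta$ inside that edge, and $\zeta$ inside an edge of $Z_j$ belonging to $C_{S'}$. The segments $\alpha\alpha'$ and $\beta\zeta$ lie in $Z$ and in different cells. The point $\beta$ lies below $\alpha\alpha'$. The segment $\beta\zeta$ meets neither $\alpha\alpha'$ nor the vertical half-lines below $\alpha$ and $\alpha'$. So $\zeta$ also lies below $\alpha\alpha'$, with $s(\alpha)<s(\zeta)<s(\alpha')$.

Since $s(\zeta)>0$ and $\zeta\in Z_j$, we have $w_i(\zeta)=0<w_i(\alpha)$. Applied to $\zeta$ and $\alpha$, (20) gives $\Delta t\,\Delta w_j>0$. One of $t,w_j$ is zero at $\alpha$, so $t(\zeta)>t(\alpha)$. There is therefore a point $\eta$ of $\alpha\alpha'$ with $t(\eta)=t(\zeta)$ and $s(\eta)<s(\zeta)$. Now (20) gives $w_i(\zeta)>w_i(\eta)>0$, a contradiction.

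The crowded sets thus mark disjoint stretches of $Z_i$. Each stretch contains two consecutive edges whose sets differ in the index $j$. Summing over $j$, for fixed $i$ there are fewer than $L_i$ pairs $(j,S)$ with $S$ crowded for $(i,j)$.

Put $E=\sum L_j$. Over all unordered pairs $\{i,j\}$ there are $\binom n2 2^{n-2}$ cells, and each edge belongs to $n-1$ of them. A cell with three edges is crowded for one ordering of $i,j$, and a cell with four is crowded for both. Hence

$$(n-1)E\le2\binom n2 2^{n-2}+E,$$

which is (19).

For positive definite data, the greatest possible length of the shortest path therefore lies between $\Lambda(n)$ and $(1+o(1))2^{n-2}$. We have not determined its exact order, nor whether it is $o(2^n)$.

## References

1. BEN-OR, M. AND LINIAL, N., "Collective Coin Flipping, Robust Voting Schemes and Minima of Banzhaf Values", *Proc. 26th IEEE Symposium on Foundations of Computer Science*, pp. 408–416, 1985.
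2. BLACK, A. E., "Exponential Lower Bounds for Many Pivot Rules for the Simplex Method", arXiv:2403.04886, 2024.
3. BLACK, A. E. AND XUE, L., "Any Proof of Polynomial Hirsch Must be Completely Incoherent", arXiv:2607.11628, 2026.
4. COTTLE, R. W., PANG, J.-S. AND STONE, R. E., *The Linear Complementarity Problem*, Academic Press, 1992.
5. FATHI, Y., "Computational Complexity of LCPs Associated with Positive Definite Symmetric Matrices", *Mathematical Programming*, Vol. 17, pp. 335–344, 1979.
6. KLEE, V. AND MINTY, G. J., "How Good is the Simplex Algorithm?", in *Inequalities III*, Academic Press, pp. 159–175, 1972.
7. LEMKE, C. E., "Bimatrix Equilibrium Points and Mathematical Programming", *Management Science*, Vol. 11, No. 7, pp. 681–689, 1965.
8. LEMKE, C. E. AND HOWSON, J. T., "Equilibrium Points of Bimatrix Games", *SIAM Journal*, Vol. 12, pp. 413–423, 1964.
9. MORRIS, W. D., "Lemke Paths on Simple Polytopes", *Mathematics of Operations Research*, Vol. 19, No. 4, pp. 780–789, 1994.
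10. MURTY, K. G., "Computational Complexity of Complementary Pivot Methods", *Mathematical Programming Study*, Vol. 7, pp. 61–73, 1978.
11. MURTY, K. G., "Computational Complexity of Parametric Linear Programming", *Mathematical Programming*, Vol. 19, pp. 213–219, 1980.
12. SAVANI, R. AND VON STENGEL, B., "Hard-to-Solve Bimatrix Games", *Econometrica*, Vol. 74, No. 2, pp. 397–429, 2006.
13. SAVANI, R. AND VON STENGEL, B., "Unit Vector Games", *International Journal of Economic Theory*, Vol. 12, pp. 7–27, 2016.
14. VON STENGEL, B., "Rank-1 Games With Exponentially Many Nash Equilibria", arXiv:1211.2405, 2012.
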